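# Sufficient Statistics for Robust Estimation: Each Outlier Costs Exactly One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gayen and Kumar extended sufficiency to two likelihood functions used in robust inference. This paper determines how much data reduction is compatible with robustness for an arbitrary locally Lipschitz likelihood function. We consider continuous statistics that remain sufficient when samples are pooled. An equivariant estimator of location and scale that withstands $k$ outliers needs at least $k+2$ of them. The first $k+2$ power sums attain this bound at every sample size at which $k$ outliers can be withstood at all. Conditioning on these sums gives a Rao-Blackwell theorem that preserves robustness. They also yield an estimator that has contamination bias of optimal order and, on clean data, equals the sample mean and standard deviation with probability tending to one.

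**Index Terms**—Breakdown point, Fisher-Darmois-Koopman-Pitman theorem, power sums, Rao-Blackwell theorem, Student distribution, sufficient statistics.

## I. Introduction

Let $x=(x_1,\dots,x_n)$ be a real sample from which a location $\mu$ and a scale $\sigma$ are to be estimated. Suppose that the estimation uses a likelihood function $L_G(x;\theta)$, which need not be the log-likelihood. Extending a definition of Koopman [15], Gayen and Kumar [10] call a statistic $T$ *sufficient with respect to $L_G$* if $T(x)=T(x')$ implies that $L_G(x;\theta)-L_G(x';\theta)$ is free of $\theta$. They study the likelihood functions of Jones et al. [13] and Basu et al. [3],

$$L_J^{(\alpha)}(x;\theta)=\frac1{\alpha-1}\log\Big[\frac1n\sum_{i}p_\theta(x_i)^{\alpha-1}\Big]-\frac1\alpha\log\int p_\theta^\alpha,$$

$$L_B^{(\alpha)}(x;\theta)=\frac1n\sum_i\frac{\alpha\, p_\theta(x_i)^{\alpha-1}-1}{\alpha-1}-\int p_\theta^\alpha .$$

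Their version of the Fisher-Darmois-Koopman-Pitman theorem identifies certain power-law families as the models with a fixed number of sufficient statistics. The main example is the Student family with $\nu>2$ degrees of freedom and $\alpha=(\nu-1)/(\nu+1)$. Its sufficient statistics are $\sum x_i$ and $\sum x_i^2$.

Both likelihood functions were designed to resist outliers. In the Student example, however, $\alpha<1$ and the location estimate is the sample mean [8], which one outlier can move arbitrarily far. One may hope that another model, or another likelihood function, gives both a short summary and a robust estimate. This raises the question that we answer here: *how many sufficient statistics does it take to withstand $k$ outliers?*

Trimming gives an upper bound. One can keep the $k$ smallest observations, the $k$ largest, and the sum and sum of squares of the rest. This takes $2k+2$ numbers. Since all the outliers may fall on either side, both lists appear to be needed.

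The case $k=1$ shows that one can do better. Center the sample at its mean, let $m_2$ and $m_3$ be its second and third moments, and form the cubic

$$q(t)=t^3-\frac{3m_2}{n-1}\,t-\frac{2m_3}{(n-1)(n-2)}. \tag{1}$$

If $n-1$ observations equal $-1$ and the last equals $n-1$, then $q(t)=(t+1)^2(t-2)$. The double root recovers the uncontaminated value exactly, using three numbers instead of four. We shall show that $k+2$ power sums always suffice, and that no likelihood function allows fewer statistics.

Earlier results on the dimension of sufficient statistics, such as [2], [10], [12], fix the likelihood function and characterize the model. Munro and Paterson [17] bound the storage needed to select a prescribed order statistic by comparisons. Chakravorty et al. [4] note that the median is not a function of finitely many statistics that can be merged across subsamples. Both concern one given estimator, whereas our lower bound covers all robust estimators at once. The remedian [19] and the streaming algorithms of [6] use little storage, but their output depends on the order of the observations. Gan et al. [9] report experiments in which quantiles reconstructed from moments are somewhat insensitive to outliers. We know of no earlier determination of the number of statistics that robustness requires.

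We prove the following results.

- (i) Withstanding $k$ outliers in location and scale requires at least $k+2$ sufficient statistics. A positive asymptotic breakdown point permits no reduction in dimension.
- (ii) An explicit Student-type likelihood function has $k+2$ sufficient statistics and withstands $k$ outliers for all $n\ge 2k+2$. This range of $n$ is the largest possible.
- (iii) Conditioning on $k+2$ power sums preserves the resistance of a location estimator. With $k+1$ power sums this is impossible when $k\ge1$.
- (iv) The same $k+2$ sums give the optimal bias order $\sqrt{k/n}$, sub-Gaussian deviations, and full asymptotic efficiency at the normal model.

Section II contains the definitions. Section III proves (i) and (ii), Section IV proves (iii), and Section V proves (iv). Section VI discusses the scope of the results. The lower bound is proved in the text, and most other proofs are in the Appendix.

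## II. Sufficiency Under Pooling and Resistance to Outliers

This section specifies the class of procedures over which we minimize. We write $(x,z)$ for the sample obtained by pooling $x$ and $z$, and $c^{[N]}$ for $N$ copies of $c$. The mean of $x$ is $\bar x$, and $\operatorname{sd}(x)^2$ is the average of the $(x_i-\bar x)^2$.

**Definition 1.** A *likelihood function* is a real function $L_G(x;\theta)$, defined for samples of every size $n\ge n_0$ and for $\theta$ in an arbitrary set, that is symmetric and locally Lipschitz in $x$ for each $\theta$.

An estimator is *based on* $L_G$ if it takes the same value at two samples $x,x'$ of equal size whenever $L_G(x;\theta)-L_G(x';\theta)$ is free of $\theta$.

A statistic $T:\mathbb R^n\to\mathbb R^s$ is *sufficient under pooling* if $T(x)=T(x')$ implies that $L_G(x,z;\theta)-L_G(x',z;\theta)$ is free of $\theta$ for every sample $z$, possibly empty.

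**Remark 1.**

- (i) Taking $z$ empty gives the definition of [10]. For the log-likelihood and for $L_B^{(\alpha)}$, the two definitions agree because the contribution of $z$ cancels. For $L_J^{(\alpha)}$, a sufficient statistic becomes sufficient under pooling once the single number $\sum_i p_{\theta_0}(x_i)^{\alpha-1}$ is appended, for any fixed $\theta_0$. In the Student example nothing needs to be appended.
- (ii) For arbitrary $L_G$, some such requirement is necessary. Without it, the choice $L_G(x;\theta)=-\|\theta-\widehat\theta(x)\|^2$ makes any locally Lipschitz symmetric estimator its own sufficient statistic.
- (iii) The definition also covers procedures that use no likelihood. Let $T_n$ be symmetric, locally Lipschitz statistics such that $T_{n+1}(x,z)$ is determined by $T_n(x)$ and the new observation $z$. For $j=0,1,2,\dots$, let $L_G(x;j)$ be the $j$th component of $T_n(x)$, or $0$ if there is none (in particular, for $j=0$). Then $T_n$ is sufficient under pooling, and every function of $T_n$ is based on $L_G$.

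We measure robustness by replacement breakdown, as introduced by Donoho and Huber [7].

**Definition 2.** An estimator $\widehat\theta=(\widehat\mu,\widehat\sigma)$ with values in $\mathbb R\times[0,\infty)$ is *equivariant* if $\widehat\mu(ax+b)=a\widehat\mu(x)+b$ and $\widehat\sigma(ax+b)=a\widehat\sigma(x)$ for all $a>0$ and $b\in\mathbb R$.

It *withstands $k$ outliers* at size $n>k$ if the following hold for each $x\in\mathbb R^n$, as $x'$ ranges over the samples that differ from $x$ in at most $k$ entries.

- (a) $|\widehat\mu(x')|+\widehat\sigma(x')$ stays bounded.
- (b) If the entries of $x$ are distinct, $\widehat\sigma(x')$ stays bounded away from zero.

The estimator need not be continuous. The next proposition collects standard consequences of the definition. Part (a) is the exact fit property (cf. [20]).

**Proposition 3.** Let an equivariant estimator withstand $k$ outliers at size $n$.

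- (a) If $n-k$ entries of $x$ equal $c$, then $\widehat\theta(x)=(c,0)$.
- (b) If $n-k$ entries of $x$ are distinct, then $\widehat\sigma(x)>0$.
- (c) Necessarily $n\ge 2k+2$.

*Proof:* Given in Appendix A.1. ∎

## III. A Fisher-Darmois-Koopman-Pitman Type Theorem for Robust Estimators

We first prove the lower bound and then construct a likelihood function that attains it.

**Theorem 4.** Let $k\ge0$, and let $\widehat\theta$ be an equivariant estimator, based on a likelihood function $L_G$, that withstands $k$ outliers at every size $n\ge n_0$. If $n\ge n_0$ and $T:\mathbb R^n\to\mathbb R^s$ is continuous and sufficient under pooling, then

$$s\ge k+2 .$$

*Proof:* The idea is as follows. If the likelihood records $j\le k$ outliers, it must still detect a shift of all the other observations. Shifting them one at a time, we find a single observation whose motion is detected. This becomes a $(j+1)$st recorded outlier. The argument has four parts.

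**(a) Functions of the likelihood.** For $l\ge0$, let $\mathcal O_l$ consist of the functions $G(\ell_1(x),\dots,\ell_r(x))$ on $\mathbb R^l$, where $G$ is Lipschitz and each $\ell_i$ has the form

$$\ell(x)=L_G(x,z;\theta)-L_G(x,z;\theta').$$

Here $z,\theta,\theta'$ are fixed and the pooled size is at least $n_0$. These functions are symmetric and locally Lipschitz. Fixing some of the arguments of such a function gives another one. Every member of $\mathcal O_n$ is constant on the level sets of $T$. We need the following separation property.

> **(S)** If $l\ge n_0$, and $A,B\subset\mathbb R^l$ are compact with $\widehat\theta(A)\cap\widehat\theta(B)=\emptyset$, then some $\phi\in\mathcal O_l$ is negative on $A$ and positive on $B$.

Since $\widehat\theta$ is based on $L_G$, each pair $a\in A$, $b\in B$ is separated by some $\ell$. An affine function $\phi_{ab}$ of this $\ell$ is negative at $a$ and positive at $b$. By compactness of $B$, the maximum $\phi_a$ of finitely many $\phi_{ab}$ is positive on $B$, and it is negative at $a$. By compactness of $A$, the minimum of finitely many $\phi_a$ has the required signs.

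**(b) Two facts about degree.** We use the standard properties of the Brouwer degree [5, Ch. 1]. For a bounded open set $U\subset\mathbb R^j$, call a continuous map $F:\overline U\to\mathbb R^j$ *essential* if it has no zero on $\partial U$ and $\deg(F,U,0)\ne0$. For $j=0$, the map on the one-point space counts as essential.

> **(D1)** Let $F:\overline U\times[0,1]\to\mathbb R^j$ and $f:\overline U\times[0,1]\to\mathbb R$ be continuous. Suppose that $F(\cdot,0)$ is essential, $F$ has no zero on $\partial U\times[0,1]$, and $f(\cdot,0)<0<f(\cdot,1)$. Then $(F,f)$ is essential on $U\times(0,1)$.

Indeed, the homotopy

$$\big(F(y,(1-h)\tau),\ (1-h)f(y,\tau)+h(2\tau-1)\big),\qquad 0\le h\le1,$$

has no zero on the boundary. It ends at the product map $(F(y,0),2\tau-1)$, which is essential.

> **(D2)** If $\Psi\in(\mathcal O_n)^j$, the map $\gamma:\overline U\to\mathbb R^n$ is continuous, and $\Psi\circ\gamma$ is essential, then $s\ge j$.

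On the compact set $K=\gamma(\overline U)$ we can write $\Psi=R\circ T$. The map $R$ is continuous because $T:K\to T(K)$ is a quotient map. Approximate $R$ uniformly on $T(K)$ by a polynomial map $\widetilde R:\mathbb R^s\to\mathbb R^j$. If the approximation is close enough, $\widetilde R\circ T\circ\gamma$ is essential. The image of $\widetilde R$ then contains a neighborhood of $0$, which is impossible for $s<j$.

**(c) Each outlier adds a dimension.** Let $P(j,N)$ be the following statement: there are $c\in\mathbb R$, a bounded open $U\subset\mathbb R^j$, and $\Phi\in(\mathcal O_{j+N})^j$ such that $y\mapsto\Phi(y,c^{[N]})$ is essential on $U$. We claim that

$$P(j,N)\ \text{ holds for all } j\le k+1 \text{ and all } N\ge0. \tag{2}$$

Fixing arguments shows that $P(j,N+1)$ implies $P(j,N)$, so it is enough to treat large $N$. The case $j=0$ is trivial. Suppose that the claim holds for some $j\le k$. Fix $N\ge n_0$, put $N'=2N+1$, and take $c,U,\Phi$ from $P(j,N')$.

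Choose $t>0$ so small that $\Phi(y,w)\neq0$ for all $y\in\partial U$ and $w\in[c,c+t]^{N'}$. Divide $[0,1]$ into $N'$ equal intervals. Let $w(\tau)$ be the path from $c^{[N']}$ to $(c+t)^{[N']}$ whose $i$th coordinate moves linearly from $c$ to $c+t$ during the $i$th interval.

Since $j\le k$, Proposition 3(a) gives $\widehat\mu(y,w(0))=c$ and $\widehat\mu(y,w(1))=c+t$ for all $y\in\overline U$. By (S) and (D1), there is $\phi\in\mathcal O_{j+N'}$ such that

$$\Xi(y,\tau)=(\Phi,\phi)(y,w(\tau))$$

is essential on $U\times(0,1)$. Its degree is therefore nonzero at every $v$ near $0$.

The map $\Xi$ is Lipschitz, so it sends the $j$-dimensional slices $\overline U\times\{i/N'\}$ to a null subset of $\mathbb R^{j+1}$. Choose $v$ near $0$ and outside this subset. By additivity of the degree, $\Xi-v$ is essential on $U\times\big(\frac{i-1}{N'},\frac{i}{N'}\big)$ for some $i$.

On this piece the sample consists of $y$, one moving observation, and $2N$ fixed observations, each equal to $c$ or $c+t$. Some $N$ of the fixed observations have a common value $c'$. Collect the other $N$ into $z$. By symmetry, the value $c'$, the set $U\times(c,c+t)$, and the map $(\Phi,\phi)(\,\cdot\,,z)-v$ establish $P(j+1,N)$. This proves (2).

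**(d) Location and scale add two dimensions.** Put $N=n-k$ and take $c,U,\Phi$ from $P(k,N)$. For small $t>0$, Proposition 3(a), (S) and (D1) give $\phi_1\in\mathcal O_n$ such that

$$(y,b)\mapsto(\Phi,\phi_1)(y,b^{[N]})$$

is essential on $U_1=U\times(c,c+t)$. Define

$$\gamma(y,b,\tau)=(y,\ b+\tau,\ b+2\tau,\dots,b+N\tau).$$

Choose $\varepsilon>0$ so that $(\Phi,\phi_1)\circ\gamma$ has no zero on $\partial U_1\times[0,\varepsilon]$. By Proposition 3, $\widehat\sigma\circ\gamma$ is zero when $\tau=0$ and positive when $\tau=\varepsilon$. A further use of (S) and (D1) gives $\phi_2\in\mathcal O_n$ such that $(\Phi,\phi_1,\phi_2)\circ\gamma$ is essential on $U_1\times(0,\varepsilon)\subset\mathbb R^{k+2}$. Now (D2) yields $s\ge k+2$. ∎

Part (c) uses only the location estimate, and only at large sample sizes. This gives the following.

**Corollary 5.** Let $\widehat\mu$ be an equivariant location estimator based on $L_G$. Let $n\ge n_0$, and let $T:\mathbb R^n\to\mathbb R^s$ be continuous and sufficient under pooling. If $\widehat\mu$ stays bounded under $k$ replacements at every sample of every large size, then $s\ge\min(n,k+1)$. In particular, if a fixed positive fraction of replacements cannot make $\widehat\mu$ unbounded, then $s\ge n$.

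*Proof:* Apply (D2) to $P(j,n-j)$ with $j=\min(n,k+1)$. Under the last hypothesis, $k$ may be taken arbitrarily large. ∎

Thus no choice of model or tuning parameter gives the Jones et al. or Basu et al. method, or any other method covered by Definition 1, both a fixed number of sufficient statistics and an equivariant location estimate with positive asymptotic breakdown point.

### A. A likelihood function that attains the bound

From now on let $m=k+2$ and

$$M(x)=\Big(\sum_i x_i,\ \sum_i x_i^2,\ \dots,\ \sum_i x_i^{k+2}\Big).$$

For $n\ge m$, let $q_x$ be the monic polynomial of degree $m$ proportional to the $(n-m)$th derivative of $\prod_i(t-x_i)$. In terms of the elementary symmetric functions $e_j$,

$$q_x(t)=\sum_{j=0}^m(-1)^j\binom mj\binom nj^{-1}e_j(x)\,t^{m-j}. \tag{3}$$

For $k=1$ and $\bar x=0$, this is (1). By Newton's identities, $q_x$ and $M(x)$ determine each other when $n$ is given. By Rolle's theorem, $q_x$ has real roots $\lambda_1\le\dots\le\lambda_m$.

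Let $\Delta(x)=\min_j(\lambda_{j+1}-\lambda_j)$. Let $W(x)$ be the length of a shortest closed interval containing $n-k$ entries of $x$. The next lemma says that two roots are close together exactly where all but $k$ observations are.

**Lemma 6.**

- (a) A closed interval that contains $n-k$ entries of $x$ contains at least two roots of $q_x$, counted with multiplicity.
- (b) For each $j<m$ there is $t\in[\lambda_j,\lambda_{j+1}]$ such that $n-k$ entries of $x$ lie within distance $\frac{mn}2(\lambda_{j+1}-\lambda_j)$ of $t$.

Consequently,

$$\Delta(x)\le W(x)\le mn\,\Delta(x). \tag{4}$$

*Proof:* Given in Appendix B.1. ∎

**Remark 2.** The case of a double root in (b) is the classical fact behind the equality case of Newton's inequalities [11, Sec. 2.22]. A related count underlies the Nørsett-Wolfbrandt order barrier for rational approximations with real poles [18], which suggested the number $k+2$ here.

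Define, for $\mu\in\mathbb R$ and $\sigma>0$,

$$L_k(x;\mu,\sigma)=3\log\sigma-\log|q_x(\mu+\mathrm i\sigma)|^2
=3\log\sigma-\sum_{j=1}^m\log\big[(\lambda_j-\mu)^2+\sigma^2\big]. \tag{5}$$

Up to constants and a rescaling of $\sigma$, this is the Student log-likelihood with $\nu=3/(2k+1)$, evaluated at the $k+2$ roots in place of the $n$ observations.

If $\Delta(x)>0$, the maximizers of (5) form a nonempty compact set. Let $\widehat\mu$ be the midpoint of their smallest and largest $\mu$, and let $\widehat\sigma$ be their smallest $\sigma$. If $\Delta(x)=0$, then $n-k$ entries have a common value $c$, which is unique when $n>2k$. In that case set $\widehat\theta=(c,0)$.

**Theorem 7.** Let $n\ge2k+2$. Then $L_k$ is a likelihood function for which $M$ is sufficient under pooling. The estimator just defined is based on $L_k$, is equivariant, and withstands $k$ outliers. Hence the least possible $s$ in Theorem 4 is exactly $k+2$.

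*Proof:* Given in Appendix B.2. ∎

By Proposition 3(c), no equivariant estimator withstands $k$ outliers at a smaller sample size, even if it uses the entire sample.

## IV. A Rao-Blackwell Theorem That Preserves Robustness

Conditioning on a minimal sufficient statistic can destroy robustness. For a normal sample, the conditional expectation of the median given $(\sum x_i,\sum x_i^2)$ is the sample mean. This section shows that conditioning on $k$ further power sums avoids the loss. The reason is the following consequence of Lemma 6.

**Proposition 8.** Let $x,x'\in\mathbb R^n$ satisfy $M(x)=M(x')$, where $n\ge m$. If a closed interval $J$ contains $n-k$ entries of $x$, then $n-k$ entries of $x'$ lie within distance $mn|J|/2$ of $J$. Also, $W(x')\le mn\,W(x)$.

*Proof:* Given in Appendix C.1. ∎

Call a location estimator *$k$-resistant with constant $A$* if

$$\operatorname{dist}(\widehat\mu(x),J)\le A|J|$$

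whenever the closed interval $J$ contains $n-k$ entries of $x$. For $n>2k$, the median and the $k$-trimmed mean have this property with $A=0$.

Let $\{P_\theta\}$ be a dominated family of laws on $\mathbb R^n$ for which $M$ is sufficient in the classical sense. Examples are normal samples and the deformed distributions $p_\theta^*\propto\exp L_G$ that [10] associates with the Student family. Fix a version $Q(\cdot\mid\tau)$ of the conditional law given $M=\tau$ that is free of $\theta$ and is carried by $\{M=\tau\}$ for every attainable $\tau$. On the exceptional null set of values $\tau$, one may use the point mass at the lexicographically smallest point of the compact set $\{M=\tau\}$.

**Theorem 9.** Let $n\ge m$. Let $\widehat\mu$ be Borel measurable, integrable under each $P_\theta$, and $k$-resistant with constant $A$. Put

$$\mu^*(x)=\int\widehat\mu\,dQ(\cdot\mid M(x)).$$

- (a) Under each $P_\theta$, the estimator $\mu^*$ has the same expectation as $\widehat\mu$ and no larger risk for any convex loss.
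- (b) The estimator $\mu^*$ is $k$-resistant with constant $A(mn+1)+mn/2$.

*Proof:* Given in Appendix C.2. ∎

The last power sum cannot be dropped, even if scale is of no interest.

**Proposition 10.** Let $1\le k<n$. There are two samples $(c^{[n-k]},y)$ and $(c'^{[n-k]},y')$ of size $n$, with $c\ne c'$, whose first $k+1$ power sums agree. Hence no function of these sums is $k$-resistant.

*Proof:* Given in Appendix C.3. ∎

## V. Efficiency of Estimators Based on $k+2$ Power Sums

The constants in Section IV grow with $n$. We now show that reducing the sample to $M$ costs only an absolute constant factor in worst-case contamination bias. Throughout this section, $k\ge1$ and $N=n-k$.

**Theorem 11.** There are absolute constants $C_0\ge13$ and $C_1\ge3$ with the following property. Let $n\ge C_0k$, let $x,x'\in\mathbb R^{N}$, and let $y,y'\in\mathbb R^k$ be arbitrary. If $M(x,y)=M(x',y')$, then

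$$|\bar x-\bar x'|\le\kappa\,\big(\operatorname{sd}(x)+\operatorname{sd}(x')\big),\qquad \kappa=C_1\sqrt{k/n}. \tag{6}$$

*Proof:* Given in Appendix D.2. ∎

The proof constructs a polynomial that follows the sign changes of a difference of distribution functions, as in the Chebyshev-Markov theory of moments [14]. The additional work is to localize this polynomial near the uncontaminated observations while keeping its degree at most $k+1$.

Given a sample $u\in\mathbb R^n$, let

$$\mathcal X(u)=\{x\in\mathbb R^N:\ M(x,y)=M(u)\text{ for some }y\in\mathbb R^k\}.$$

This compact set depends only on $M(u)$ and contains every subsample of $u$ of size $N$. By (6), the intervals

$$[\bar x-\kappa\operatorname{sd}(x),\ \bar x+\kappa\operatorname{sd}(x)],\qquad x\in\mathcal X(u),$$

meet in pairs. Their intersection $\mathcal I(u)$ is therefore a nonempty compact interval. Comparing all candidate clean samples in this way is a familiar device (cf. [21]). Define

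$$\widetilde\mu(u)=\text{the point of }\mathcal I(u)\text{ nearest to }\bar u,\qquad
\widetilde\sigma(u)=\min\Big\{\operatorname{sd}(u),\ 2\min_{x\in\mathcal X(u)}\operatorname{sd}(x)\Big\}.$$

These are semialgebraic, and hence measurable, functions of $M(u)$.

**Theorem 12.** Let $n\ge C_0k$.

- (a) The estimator $(\widetilde\mu,\widetilde\sigma)$ is equivariant and withstands $k$ outliers. For every subsample $x$ of $u$ of size $n-k$,
$$|\widetilde\mu(u)-\bar x|\le C_1\sqrt{k/n}\,\operatorname{sd}(x). \tag{7}$$
- (b) Let $u$ be obtained from an i.i.d. sample with mean $\mu$ and variance $\sigma^2\in(0,\infty)$ by changing at most $k/2$ entries arbitrarily. With probability at least $1-e^{-k}$,
$$|\widetilde\mu(u)-\mu|\le C_2\,\sigma\sqrt{k/n},$$
where $C_2$ is an absolute constant.
- (c) Let $u$ be an i.i.d. sample with finite positive variance, and let $k$ be fixed. Then $(\widetilde\mu,\widetilde\sigma)=(\bar u,\operatorname{sd}(u))$ with probability tending to one as $n\to\infty$.

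*Proof:* Given in Appendix D.3. ∎

**Remark 3.**

- (i) Inequality (7) is the robustness criterion of [1], where its order is shown to be optimal. To see this, take $n-k$ zeros and $k$ ones. The subsample of zeros forces the estimate $0$. A subsample containing all the ones then forces a coefficient of at least $\sqrt{k/(n-2k)}$.
- (ii) By (c), the estimator agrees with the maximum likelihood estimator at the normal model, with probability tending to one. For Student data with $\nu>2$, it agrees in the same sense with the Jones et al. estimator, after the usual constant rescaling of the standard deviation.
- (iii) For a power-law family of [10] with scalar sufficient statistic $\bar f$, Theorem 12 can be applied to the values $f(x_i)$. The sums $\sum_i f(x_i)^j$, $1\le j\le k+2$, then give a version of $\bar f$ that resists $k$ outliers.

## VI. Summary and Concluding Remarks

Two sufficient statistics are needed to estimate location and scale, and each outlier to be withstood requires exactly one more. The lower bound holds for every model and every likelihood function in Definition 1. Power sums attain it, although each of them separately is as sensitive to outliers as the mean. They also support a Rao-Blackwell theorem and estimators with bias of optimal order.

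As in the classical theorem, we count real numbers and assume exact arithmetic. Very large outliers require correspondingly high precision in the power sums. The lower bound uses symmetry and the Lipschitz condition, so it does not cover procedures that depend on the order of the data. The estimator of Theorem 7 requires a maximization in two variables, while no efficient algorithm is claimed for that of Theorem 12.

For location alone, the bound $k+1$ of Corollary 5 is attained by keeping the $k+1$ smallest observations and reporting the largest of them. This estimator is generally inconsistent. We do not know whether a consistent one can use $k+1$ statistics, though Proposition 10 rules out the first $k+1$ power sums. The exact count for multivariate location and scatter also remains open.

## Appendix

### A. Proofs for Section II

**A.1. Proof of Proposition 3.**

(a) By translation, assume $c=0$. For every $a>0$, the sample $ax$ differs from $0^{[n]}$ in at most $k$ entries. Thus $a\widehat\theta(x)$ is bounded in $a$, and $\widehat\theta(x)=(0,0)$.

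(b) Such an $x$ differs in at most $k$ entries from a sample with distinct entries.

(c) If $n\le2k+1$, the sample $(0^{[n-k]},1,\dots,k)$ satisfies the hypotheses of both (a) and (b), a contradiction. ∎

### B. Proofs for Section III

We use two facts about a real polynomial $P$ with only real roots. Roots are counted with multiplicity.

- **(R1)** If $P$ has $r$ roots in a closed interval, then $P'$ has at least $r-1$ roots there.
- **(R2)** A root of $P'$ of multiplicity $r\ge2$ is a root of $P$ of multiplicity $r+1$.

The first is Rolle's theorem. The second holds because $(P'/P)'<0$ wherever $P\ne0$.

**B.1. Proof of Lemma 6.**

Applying (R1) a total of $n-k-2$ times proves (a).

For (b), put $d=\lambda_{j+1}-\lambda_j$. If $d=0$, repeated use of (R2) shows that at least $n-k$ entries equal $\lambda_j$.

Let $d>0$. Take the root $t$ of $q_x'$ in $(\lambda_j,\lambda_{j+1})$. Put $r_i=t-x_i$ and $e_l=e_l(r_1,\dots,r_n)$. Up to a common positive factor, the numbers $q_x(t)$, $q_x'(t)$ and $q_x''(t)$ equal

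$$e_{k+2},\qquad (n-k-1)e_{k+1},\qquad (n-k-1)(n-k)e_k .$$

Hence $e_{k+1}=0$ and $e_{k+2}\neq0$. Since $q_x'(t)=0$,

$$-\frac{q_x''(t)}{q_x(t)}=\sum_l\frac1{(t-\lambda_l)^2}\ge\frac8{d^2}.$$

It follows that $e_k\ne0$ and $|e_{k+2}/e_k|\le n^2d^2/8$.

Now consider $P(z)=\prod_i(1+r_iz)=\sum_l e_lz^l$. Its $k$th derivative has only real roots, so

$$P^{(k)}(z)=k!\,e_k\prod_i(1+\rho_iz)$$

for some real $\rho_i$. Comparing the coefficients of $z$ and $z^2$ gives $\sum_i\rho_i=0$ and

$$\sum_i\rho_i^2=(k+1)(k+2)\,\Big|\frac{e_{k+2}}{e_k}\Big|\le\frac{(mnd)^2}8 .$$

Put $R=mnd/2$. If $k+1$ of the $|r_i|$ were at least $R$, then $P$ would have $k+1$ roots in $[-1/R,1/R]$. By (R1), $P^{(k)}$ would have a root there, so some $|\rho_i|\ge R$. This contradicts the last display and proves (b). Inequality (4) follows from (a) and (b). ∎

**B.2. Proof of Theorem 7.**

The polynomial $q_x$ has no nonreal roots, and its coefficients are symmetric polynomials in $x$. Thus $L_k$ is symmetric and smooth in $x$. It depends on $x$ only through $M(x)$ and the sample size, and $M(x,z)=M(x)+M(z)$. Hence $M$ is sufficient under pooling.

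If $L_k(x;\cdot)-L_k(x';\cdot)$ is constant, then $|q_x/q_{x'}|$ is constant on the upper half-plane, so $q_x=q_{x'}$. The estimator is determined by $q_x$, and is therefore based on $L_k$. It is equivariant because the roots are.

Below, $C$ denotes positive constants depending only on $n$. Suppose first that $\Delta=\Delta(x)>0$. At most one root is closer than $\Delta/2$ to $\mu$, so

$$L_k\le\log\sigma-2(m-1)\log(\Delta/2).$$

Thus $L_k\to-\infty$ uniformly in $\mu$ as $\sigma\to0$. Also, $L_k\to-\infty$ as $|\mu+\mathrm i\sigma|\to\infty$, because $2m>3$. The maximizers therefore form a nonempty compact set.

Let $(\mu,\sigma)$ be a maximizer. Differentiating in $\sigma$ gives

$$\sum_{j=1}^m\frac{\sigma^2}{(\lambda_j-\mu)^2+\sigma^2}=\frac32 .$$

Each term is at most $1$, so the second largest is at least $1/(2m)$. Hence two adjacent roots lie within $\sqrt{2m}\,\sigma$ of $\mu$. This gives $\Delta\le C\sigma$. By Lemma 6(b), it also shows that $n-k$ entries lie within $C\sigma$ of $\mu$.

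Let $\mu_0$ be the midpoint of a closest pair of roots. By the same lemma, $n-k$ entries lie within $C\Delta$ of $\mu_0$. Any two sets of $n-k$ indices intersect, so $|\mu-\mu_0|\le C\sigma$. Therefore

$$\frac{|\lambda_j-\mu_0-\mathrm i\Delta|}{|\lambda_j-\mu-\mathrm i\sigma|}\le C\quad\text{for all }j .$$

For the two roots of the closest pair, this ratio is at most $2\Delta/\sigma$. Consequently,

$$0\le L_k(x;\mu,\sigma)-L_k(x;\mu_0,\Delta)\le3\log\frac\sigma\Delta+4\log\frac\Delta\sigma+C,$$

and so $\sigma\le C\Delta$.

Let $J$ be any closed interval containing $n-k$ entries. One of these entries lies within $C\sigma$ of $\mu$. Together with (4), the above bounds give

$$W(x)/C\le\widehat\sigma(x)\le C|J|,\qquad \operatorname{dist}(\widehat\mu(x),J)\le C|J|. \tag{8}$$

If $\Delta(x)=0$, then $W(x)=0$ and $c\in J$, so (8) still holds.

Finally, let $x$ be obtained from a fixed sample $x^0$ by at most $k$ replacements. Taking $J=[\min x^0,\max x^0]$ in (8) verifies Definition 2(a). Any $n-k$ entries of $x$ include at least $n-2k\ge2$ unchanged entries. Hence $W(x)$ is at least the smallest spacing in $x^0$, which verifies Definition 2(b). ∎

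### C. Proofs for Section IV

**C.1. Proof of Proposition 8.**

We have $q_x=q_{x'}$. By Lemma 6(a), $J$ contains two adjacent roots of this polynomial. Applying Lemma 6(b) to $x'$ and these roots proves the first assertion. By (4), $W(x')\le mn\Delta(x')=mn\Delta(x)\le mnW(x)$. ∎

**C.2. Proof of Theorem 9.**

Part (a) is the classical Rao-Blackwell theorem.

For (b), let $J$ contain $n-k$ entries of $x$. Let $J'$ be $J$ extended by $mn|J|/2$ at each end. By Proposition 8, $J'$ contains $n-k$ entries of every $x'$ with $M(x')=M(x)$. For all such $x'$,

$$\operatorname{dist}(\widehat\mu(x'),J)\le A(mn+1)|J|+mn|J|/2 .$$

The same bound holds for any average of these values, and in particular for $\mu^*(x)$. ∎

**C.3. Proof of Proposition 10.**

Put $N=n-k$, $R_0(t)=t(t-1)\cdots(t-k+1)$, and $P_0(t)=t^NR_0(t)$. The derivative $Q_0=P_0^{(N-1)}$ has a root of multiplicity exactly two at $0$. For small $\varepsilon$ of the appropriate sign, $Q_0+\varepsilon$ has distinct real roots $c_+$ and $c_-$ that tend to $0$ with $\varepsilon$.

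Let $P_\pm$ be obtained by integrating $Q_0+\varepsilon$ a total of $N-1$ times from $c_\pm$. Then $P_\pm(t)=(t-c_\pm)^NR_\pm(t)$, where $R_\pm$ is real and monic of degree $k$. As $\varepsilon\to0$, we have $P_\pm\to P_0$ and hence $R_\pm\to R_0$. Since $R_0$ has simple real roots, so do $R_\pm$ for small $\varepsilon$.

Take the roots of $P_+$ and $P_-$ as the two samples. These polynomials have the same $(n-k-1)$th derivative. Thus the samples have the same $e_1,\dots,e_{k+1}$, and hence the same first $k+1$ power sums. A $k$-resistant estimator must equal $c_+$ at one sample and $c_-$ at the other. ∎

### D. Proofs for Section V

In this part, $C$ and $c$ denote positive absolute constants.

**D.1. A localized polynomial.**

**Lemma 13.** Let $k\ge1$, and let $F$ be an integer-valued step function with bounded support and total variation at most $2k$. There is a polynomial $g$ of degree at most $k+1$ such that

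$$g(0)=1,\qquad g\ge0\ \text{ and }\ |g'|\le C\sqrt k\ \text{ on }[-\tfrac12,\tfrac12],\qquad \int gF\ge-C\sqrt k .$$

*Proof:* If $F=0$, take $g=1$. Otherwise put $H=\max|F|$, so that $1\le H\le k$.

*Step 1: matching the signs.* Suppose that $F$ has $E-1$ sign changes, zeros being ignored. Choose one point in each of its $E$ sign blocks, including a point where $|F|=H$. These points show that the total variation is at least $2(E-1+H)$. Hence $E-1\le k-H$.

Let $\widetilde F$ equal $1$ on $[-1,1]$ and $F$ elsewhere. It has at most $k-H+2$ sign changes. Place one root between each pair of consecutive sign blocks of $\widetilde F$. This gives a polynomial $g_0$ of degree at most $k-H+2$, with only real roots and none in $(-1,1)$, such that $g_0(0)=1$ and $g_0\widetilde F\ge0$ almost everywhere.

Let $l$ be the largest even integer not exceeding $H-1$, and put $g_1(t)=g_0(t)(1-t)^l$. Then $\deg g_1\le k+1$ and $g_1\widetilde F\ge0$ almost everywhere. At least $H-2$ roots of $g_1$ lie in $\{-1,1\}$.

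*Step 2: balancing the roots.* For a polynomial $\prod_i(1-t/r_i)$, put $\beta=\sum_i1/r_i$. After reflecting the $t$-axis if necessary, assume that $\beta\ge0$ for $g_1$.

While $\beta\ge4$, there are at least four positive roots. Remove the two smallest positive roots and insert a double root at $-1$. Each such move preserves the degree and lowers $\beta$ by an amount between $2$ and $4$. The process therefore ends with a polynomial $g(t)=\prod_i(1-t/r_i)$ for which $0\le\beta<4$.

Let $b$ be the largest root removed, with $b=1$ if no move was made, and put $I=[-1,b]$. The polynomial $g$ has no root in $(-1,b)$, so $g\ge0$ on $I$. Each move multiplies the polynomial by

$$\frac{(1+t)^2}{(1-t/r)(1-t/r')},\qquad r,r'\in[1,b],$$

which is positive outside $I$. Hence $gF\ge0$ almost everywhere outside $I$, and

$$\int gF\ge-H\int_Ig. \tag{9}$$

Let $j$ be the number of roots of $g$ in $\{-1,1\}$. No move decreases this number, so $j\ge H-2$. If $b>1$, then $j\ge2$ and all $j$ of these roots equal $-1$.

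*Step 3: estimates.* Put $\psi(v)=(1-v)e^v$ and $B=\sum_ir_i^{-2}$, so that $j\le B\le k+1$. Then

$$g(t)=e^{-\beta t}\prod_i\psi(t/r_i).$$

For $t\in I$, all the ratios $t/r_i$ are at most $1$, and $0\le\psi\le1$ on $(-\infty,1]$. Moreover, $\psi(v)\le e^{-v^2/8}$ for $|v|\le1$. This is because $\log\psi$ and its derivative vanish at $0$, and $(\log\psi)''\le-1/4$ on $[-1,1)$. Therefore

$$g(t)\le e^4e^{-Bt^2/8}\quad(|t|\le1),\qquad g(t)\le\big((1+t)e^{-t}\big)^j\quad(1<t\le b).$$

Integrating gives $\int_Ig\le C/\sqrt{j+2}\le C/\sqrt H$. By (9), $\int gF\ge-C\sqrt H\ge-C\sqrt k$.

Finally, for $|t|\le\frac12$,

$$\Big|\frac{g'(t)}{g(t)}\Big|=\Big|\beta+t\sum_i\frac1{r_i(r_i-t)}\Big|\le4+2B|t| .$$

Hence $|g'(t)|\le e^4\big(4+2B|t|e^{-Bt^2/8}\big)\le C\sqrt k$. ∎

**D.2. Proof of Theorem 11.**

Assume that $\delta=\bar x'-\bar x>0$. Put $S=\sqrt N\operatorname{sd}(x)$ and $S'=\sqrt N\operatorname{sd}(x')$. A common affine change of both samples preserves the equality of their power sums. We may therefore normalize so that

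$$\bar x=-\delta/2,\qquad \bar x'=\delta/2,\qquad S+S'+\delta=\tfrac12 .$$

All entries of $x$ and $x'$ then lie in $[-\frac12,\frac12]$.

Apply Lemma 13 to $F(t)=\#\{i:y_i\le t\}-\#\{i:y_i'\le t\}$, and let $G$ be a primitive of the resulting $g$. Since $\deg G\le k+2$ and $M(x,y)=M(x',y')$,

$$\sum_iG(x_i')-\sum_iG(x_i)=\sum_iG(y_i)-\sum_iG(y_i')=-\int gF\le C\sqrt k .$$

Expand $G(x_i)$ about $\bar x$ and $G(x_i')$ about $\bar x'$. The linear terms sum to zero, and the remainders total at most $C\sqrt k\,(S^2+S'^2)\le C\sqrt k$ in absolute value. Hence

$$N\int_{-\delta/2}^{\delta/2}g\le C\sqrt k .$$

On $[-\frac12,\frac12]$ we have $g\ge0$, $g(0)=1$ and $|g'|\le C\sqrt k$. The integral is therefore at least $\frac12\min(\delta,c/\sqrt k)$. If $C_0$ is large enough, the minimum cannot be $c/\sqrt k$, since that would give $N\le Ck$. Thus

$$N\delta\le C\sqrt k=2C\sqrt k\,(S+S'+\delta).$$

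Enlarging $C_0$ again, we can absorb the last term into the left side. This gives

$$\delta\le C\sqrt k\,(S+S')/N=C\sqrt{k/N}\,\big(\operatorname{sd}(x)+\operatorname{sd}(x')\big).$$

This inequality is unaffected by the normalization, and $N\ge n/2$. So (6) follows. ∎

**D.3. Proof of Theorem 12.**

(a) Affine maps carry the level sets of $M$ to level sets, which gives equivariance. Every subsample $x$ of size $N$ lies in $\mathcal X(u)$. This gives (7) and $\widetilde\sigma(u)\le2\operatorname{sd}(x)$, and hence Definition 2(a).

For any $x\in\mathcal X(u)$, with a corresponding $y$, Proposition 8 gives

$$W(u)\le mn\,W(x,y)\le2mn\sqrt N\operatorname{sd}(x).$$

Also, $W(u)\le2\sqrt n\operatorname{sd}(u)$. Thus $\widetilde\sigma(u)\ge W(u)/(2mn^{3/2})$, and Definition 2(b) follows as at the end of B.2.

(b) We use a standard truncation argument (cf. [16]). Assume $\mu=0$ and $\sigma=1$, and let $X_1,\dots,X_n$ be the original observations. Put $R=\sqrt{2e^7n/k}$ and $Y_i=X_i\mathbf 1(|X_i|\le R)$.

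The number of indices with $|X_i|>R$ is binomial with mean at most $k/(2e^7)$. By the Chernoff bound, it is below $k/2$ except with probability $e^{-3k}$. We also have $|\mathbb EY_i|\le1/R$, $\mathbb EY_i^2\le1$ and $\mathbb EY_i^4\le R^2$. Bernstein's inequality gives

$$\Big|\sum_iY_i\Big|\le C\sqrt{nk},\qquad\sum_iY_i^2\le Cn,$$

except with probability $3e^{-3k}$. The total exceptional probability is at most $4e^{-3k}\le e^{-k}$.

Outside these events, $u$ has a subsample $x$ of size $N$ consisting of unchanged entries of absolute value at most $R$. Its sum differs from $\sum Y_i$ by at most $kR\le C\sqrt{nk}$. Hence $|\bar x|\le C\sqrt{k/n}$ and $\operatorname{sd}(x)\le C$. Now apply (7).

(c) Standardize $u$ so that $\sum u_i=0$ and $\sum u_i^2=1$. Since the variance is finite and positive, $\eta=\max_i|u_i|$ tends to zero in probability. Let $M(x,y)=M(u)$, and put $v=\sum y_i^2$.

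If $k\ge2$, the fourth power sums agree, so $v^2\le k\sum y_i^4\le k\eta^2$. If $k=1$, the third power sums agree, so $v^{3/2}-(1-v)^{3/2}\le\eta$. In either case, once $\eta$ is small enough, $v\le2/3$ for all such $(x,y)$.

Then $|\bar x|=|\sum y_i|/N\le\sqrt k/N$. Since $N\ge12k$,

$$N\operatorname{sd}(x)^2=1-v-N\bar x^2\ge\frac13-\frac kN\ge\frac14 .$$

It follows that $2\operatorname{sd}(x)\ge\operatorname{sd}(u)$ and

$$|\bar x-\bar u|\le2\sqrt{k/N}\,\operatorname{sd}(x)\le\kappa\operatorname{sd}(x)$$

for every $x\in\mathcal X(u)$. Therefore $\widetilde\sigma(u)=\operatorname{sd}(u)$ and $\bar u\in\mathcal I(u)$, so $\widetilde\mu(u)=\bar u$. ∎

## References

[1] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *Proc. AISTATS*, 2023.

[2] O. Barndorff-Nielsen and K. Pedersen, "Sufficient data reduction and exponential families," *Math. Scand.*, vol. 22, pp. 197–202, 1968.

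[3] A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, pp. 549–559, 1998.

[4] A. Chakravorty, W. S. Cleveland, and P. J. Wolfe, "Distributed estimation through parallel approximants," arXiv:2112.15572.

[5] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

[6] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas, "Streaming algorithms for high-dimensional robust statistics," arXiv:2204.12399.

[7] D. L. Donoho and P. J. Huber, "The notion of breakdown point," in *A Festschrift for Erich L. Lehmann*. Wadsworth, 1983, pp. 157–184.

[8] S. Eguchi, O. Komori, and S. Kato, "Projective power entropy and maximum Tsallis entropy distributions," *Entropy*, vol. 13, pp. 1746–1764, 2011.

[9] E. Gan, J. Ding, K. S. Tai, V. Sharan, and P. Bailis, "Moment-based quantile sketches for efficient high cardinality aggregation queries," arXiv:1803.01969.

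[10] A. Gayen and M. A. Kumar, "Generalized Fisher-Darmois-Koopman-Pitman theorem and Rao-Blackwell type estimators for power-law distributions," arXiv:2205.00530.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[12] C. Hipp, "Sufficient statistics and exponential families," *Ann. Statist.*, vol. 2, pp. 1283–1292, 1974.

[13] M. C. Jones, N. L. Hjort, I. R. Harris, and A. Basu, "A comparison of related density-based minimum divergence estimators," *Biometrika*, vol. 88, pp. 865–873, 2001.

[14] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[15] B. O. Koopman, "On distributions admitting a sufficient statistic," *Trans. Amer. Math. Soc.*, vol. 39, pp. 399–409, 1936.

[16] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Ann. Statist.*, vol. 49, pp. 393–410, 2021.

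[17] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, vol. 12, pp. 315–323, 1980.

[18] S. P. Nørsett and A. Wolfbrandt, "Attainable order of rational approximations to the exponential function with only real poles," *BIT*, vol. 17, pp. 200–208, 1977.

[19] P. J. Rousseeuw and G. W. Bassett, Jr., "The remedian: A robust averaging method for large data sets," *J. Amer. Statist. Assoc.*, vol. 85, pp. 97–104, 1990.

[20] P. J. Rousseeuw and A. M. Leroy, *Robust Regression and Outlier Detection*. Wiley, 1987.

[21] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," arXiv:1703.04940.
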